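\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newdefinition{remarks}{Remark}
\newdefinition{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\qe}{q_{\mathrm{exp}}}
\newcommand{\qf}{q_{\mathrm{fin}}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\begin{frontmatter}

\title{Minimal Order of Time-Varying Functional ODE Observers for Descriptor Systems:\\ A Rank Formula and One Additional State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many states a functional observer for a linear time-invariant descriptor system must have. The system may be rectangular. The observer may be any nonlinear, time-varying ordinary differential equation (ODE) which, uniformly in time, is one-sided Lipschitz in its state, Lipschitz in the measured signals, and has a Lipschitz output map. An index $\mu$ is defined by ranks of matrices formed from the system coefficients. If finite-time observers with a settling time uniform in the initial time exist and $\mu>0$, then their minimal order is exactly $\mu+1$. If uniformly exponentially convergent observers exist, then their minimal order is $\mu_+$ or $\mu_++1$, where $\mu_+$ is the same index with the stable uncontrollable modes removed. At most $\mu_++1$ states suffice for a linear observer with smooth periodic coefficients. In a family of examples, two states replace the $n-1$ states that time-invariant linear observers need. The choice between $\mu_+$ and $\mu_++1$ is settled under an additional rank condition. In general, for linear observers, it is shown to contain Brockett's stabilization problem for minimal single-input single-output systems.
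\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We consider the problem of estimating the output $z$ of a linear descriptor system
\begin{subequations}\label{sys}
\begin{eqnarray}
\ddt Ex(t) &=& Ax(t)+Bu(t),\\
y(t) &=& Cx(t),\\
z(t) &=& Kx(t),
\end{eqnarray}
\end{subequations}
with given $E,A\in\R^{m\times n}$, $B\in\R^{m\times l}$, $C\in\R^{p\times n}$, and $K\in\R^{r\times n}$. The input $u$ and the output $y$ are measured. No condition is placed on the pencil $\lambda E-A$. Hence the input may be constrained and parts of $x$ may be free, so that systems with unknown inputs are included.

A functional ODE observer is an ODE, driven by $u$ and $y$, whose output approaches $z$. The dimension of its state is called its order. A low order is one of the main reasons for estimating $z$ instead of $x$, and the search for the lowest order goes back to Luenberger \cite{Luen66}.

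Earlier work on descriptor systems is mostly about existence. ODE observers for the full semistate are characterized in \cite{BergReis19}, and functional observers are designed in \cite{Daro12}. Jaiswal, Berger, and Tomar \cite{JBT23} obtain an observer of order at most $r$ from two conditions: an equality $\rank\Psi=\rank\Gamma$ between two block matrices, and a spectral condition on the closed right half-plane. These extend the conditions of Darouach \cite{Daro00} for state-space systems. When the order is unrestricted, time-invariant linear estimators exist exactly under partial causal detectability \cite{JBT24}. See \cite{DiLoEber25} for systems with unknown inputs, where the minimal order is named as a topic for future work.

The order itself has been studied mainly for state-space systems and time-invariant linear observers \cite{MoorLedw75,Schu80,RoteZamb16}. If stability is disregarded, the problem is one of minimal polynomial bases \cite{Forn75}. Fernando \cite{Fern26a} expresses the resulting lower bound as a sum of functional observability indices. In \cite{Fern26b} he determines the least order of reduced observers with freely assignable poles. Stability can be expensive in this class: the lower bound may be $1$ while $n-1$ states are needed, cf.\ Example~\ref{ex:gap}. Observers that converge in finite time have been built from two asymptotic observers and a delay \cite{EngeKrei02,LvLiDuan22}, or from modulation integrals \cite{PinChenPari19}.

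We show that stability costs at most one state once the observer may depend on time, and that nonlinearity cannot save more than this one state. All statements refer to the class of observers in Definitions~\ref{def:adm} and~\ref{def:obs}, which imposes Lipschitz-type bounds and convergence that is uniform in the initial time. The contributions are the following.
\begin{enumerate}[1)]
\item The difference $\rank\Psi-\rank\Gamma$ of \cite{JBT23} is identified as the member $\delta_1$ of a sequence $\delta_0\ge\delta_1\ge\cdots$ of rank differences. Let $\mu=\sum_j\delta_j$. If a finite-time observer exists and $\mu>0$, then the minimal order of such observers is exactly $\mu+1$ (Theorem~\ref{thm:main}).
\item If an exponential observer exists, then the minimal order is $\mu_+$ or $\mu_++1$, where $\mu_+$ is the index of the system without its stable uncontrollable modes. The upper bound is realized by a linear observer with smooth periodic coefficients (Theorem~\ref{thm:main}). The lower bounds here and in 1) hold for nonlinear and time-varying observers, and their proof is topological.
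\item We do not decide between $\mu_+$ and $\mu_++1$ in all cases. We decide it under an additional rank condition (Theorem~\ref{thm:rigid}). We also prove that, for linear observers, the general decision contains Brockett's stabilization problem \cite{Broc99} for minimal single-input single-output systems (Theorem~\ref{thm:brockett}).
\end{enumerate}

Several ingredients are borrowed. The existence conditions in Theorem~\ref{thm:main} are a form of those in \cite{JBT24}, and the construction in Step~3 of its proof is of the classical type \cite{Forn75,Fern26a}. Removing derivatives of measured signals by modulating functions goes back to \cite{Shin57}, and the scalar equation with a fixed settling time is of the kind studied in \cite{Poly12}. That periodic gains can overcome limitations of time-invariant ones is well known in feedback design \cite{AndeMoor81,Kaba87}.

The notation is as follows. The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\mathbf e_i$ is the $i$-th unit vector. Smooth means infinitely differentiable. The spaces of locally integrable and of locally absolutely continuous functions on $\R$ are $\mathscr L^1_\loc$ and $\mathcal{AC}_\loc$. A square matrix is called stable if all its eigenvalues have negative real parts. We abbreviate
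\[
v=\begin{bmatrix}u\\ y\end{bmatrix},\qquad
\mathscr E=\begin{bmatrix}E&0\end{bmatrix},\qquad
\mathscr A=\begin{bmatrix}A&B\end{bmatrix},\qquad
\mathscr C=\begin{bmatrix}0&I_l\\ C&0\end{bmatrix},\qquad
\mathscr K=\begin{bmatrix}K&0\end{bmatrix}.
\]

\section{Preliminaries and problem statement}\label{sec:prelim}

As in \cite{JBT23}, a \emph{trajectory} of \eqref{sys} is a tuple $(x,u,y,z)\in\mathscr L^1_\loc$ with $Ex\in\mathcal{AC}_\loc$ which satisfies \eqref{sys} almost everywhere (a.e.). System \eqref{sys} is \emph{partially detectable} if $v=0$ implies $z(t)\to0$ as $t\to\infty$ (in the sense of the essential supremum), and \emph{partially observable} if $v=0$ implies $z=0$; cf.\ \cite{JBT23b}.

The observers in this paper have the form
\begin{equation}\label{obs}
\dot w(t)=f(t,w(t),v(t)),\qquad \hat z(t)=h(t,w(t),v(t)),\qquad w(t)\in\R^q.
\end{equation}

\begin{definition}\label{def:adm}
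Let $f$ and $h$ be measurable in $t$ and continuous in $(w,v)$, let $f$ be bounded on bounded sets, and let $f(t,0,0)=0$ and $h(t,0,0)=0$. System \eqref{obs} is \emph{admissible} if there is $L>0$ such that, for all arguments,
\begin{align*}
(w-w')^\top\big(f(t,w,v)-f(t,w',v)\big)&\le L\|w-w'\|^2,\\
\|f(t,w,v)-f(t,w,v')\|&\le L\|v-v'\|,\\
\|h(t,w,v)-h(t,w',v')\|&\le L\big(\|w-w'\|+\|v-v'\|\big).
\end{align*}
\end{definition}

Every linear system with bounded measurable coefficients is admissible. By Carath\'eodory's theorem and Gronwall's inequality, an admissible system has a unique solution on $[s,\infty)$ for each $w(s)$ and each $v\in\mathscr L^1_\loc$. Two solutions satisfy
\begin{equation}\label{gron}
\|w(t)-w'(t)\|\le e^{L(t-s)}\Big(\|w(s)-w'(s)\|+L\int_s^t\|v-v'\|\Big),\qquad t\ge s.
\end{equation}
Thus there is a constant $\Lambda>0$, independent of $s$, such that for $v,v'$ continuous on $[s,s+1]$,
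\begin{equation}\label{lip}
\|\hat z(s+t)-\hat z'(s+t)\|\le\Lambda\Big(\|w(s)-w'(s)\|+\max_{[s,s+t]}\|v-v'\|\Big),\qquad t\in[0,1].
\end{equation}

\begin{definition}\label{def:obs}
An admissible system \eqref{obs} is called
\begin{enumerate}[(a)]
\item an \emph{exponential observer} for \eqref{sys}, if there are $c_0,\alpha>0$ such that for all trajectories, all $t_0\in\R$, and all $w(t_0)$,
\[
\|\hat z(t)-z(t)\|\le c_0e^{-\alpha(t-t_0)}\big(\|Ex(t_0)\|+\|w(t_0)\|\big)\quad\text{for a.e. }t\ge t_0;
\]
\item a \emph{finite-time observer} for \eqref{sys}, if for each $\rho>0$ there is $t_*(\rho)>0$ such that for all trajectories, all $t_0\in\R$, and all $w(t_0)$ with $\|Ex(t_0)\|+\|w(t_0)\|\le\rho$, we have $\hat z=z$ a.e.\ on $[t_0+t_*(\rho),\infty)$.
\end{enumerate}
The least orders $q$ of such observers are denoted by $\qe$ and $\qf$, respectively.
\end{definition}

The usual time-invariant designs, including the one in \cite{JBT23}, are exponential observers. Our problem is to find $\qe$ and $\qf$. The topological tool is Borsuk's theorem.

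\begin{lemma}[{\cite[\S4]{Deim85}}]\label{lem:borsuk}
Let $\mathbb D\subset\R^k$, $k\ge1$, be a closed ball centered at $0$, and let $\Theta:\mathbb D\to\R^q$ be continuous, odd, and nonzero on $\partial\mathbb D$. Then $q\ge k$. If $q=k$, then the Brouwer degree of $\Theta$ with respect to $0$ is odd.
\end{lemma}

The next lemma is the standard reduction of \eqref{sys} by a Wong sequence, cf.\ \cite{BergIlchTren12}. Put $\mathcal V_0=\R^{n+l}$, $\mathcal V_{i+1}=\{\chi\mid\mathscr A\chi\in\mathscr E\mathcal V_i\}$, and $\mathcal V=\mathcal V_{n+1}$.

\begin{lemma}\label{lem:ss}
We have $\mathcal V=\{\chi\mid\mathscr A\chi\in\mathscr E\mathcal V\}$. There are a basis matrix $\begin{bmatrix}V_1&V_2\end{bmatrix}$ of $\mathcal V$, where $V_1$ has $n_1\le n$ columns, and matrices $A_1,B_1,C_1,D_1,K_1,J_1$ such that the trajectories of \eqref{sys} are exactly those given by $\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]=V_1\xi+V_2d$ and
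\begin{equation}\label{ss}
\dot\xi=A_1\xi+B_1d,\qquad v=C_1\xi+D_1d,\qquad z=K_1\xi+J_1d,
\end{equation}
with $\xi\in\mathcal{AC}_\loc$ and arbitrary $d\in\mathscr L^1_\loc$. Moreover, $\|Ex(t)\|=\|\xi(t)\|$.
\end{lemma}

\begin{proof}
The spaces $\mathscr E\mathcal V_i$ decrease, have dimension at most $n$, and remain constant after the first repetition. Hence $\mathscr E\mathcal V_n=\mathscr E\mathcal V_{n+1}$, which gives the first claim. Suppose that $\chi=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ lies in $\mathcal V_i$ a.e.\ along a trajectory. Then $\mathscr E\chi$ and its derivative $\mathscr A\chi$ lie in $\mathscr E\mathcal V_i$, so $\chi\in\mathcal V_{i+1}$ a.e. Thus $\chi\in\mathcal V$ a.e. Choose the basis such that $\im V_2=\mathcal V\cap\ker\mathscr E$ and $\mathscr EV_1$ has orthonormal columns. Define the matrices by $\mathscr AV_1=\mathscr EV_1A_1$, $\mathscr AV_2=\mathscr EV_1B_1$, $C_1=\mathscr CV_1$, $D_1=\mathscr CV_2$, $K_1=\mathscr KV_1$, and $J_1=\mathscr KV_2$. Substitution gives \eqref{ss}.
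\end{proof}

For \eqref{ss}, put $\mathcal U_0=\R^{n_1}$ and
\[
\mathcal U_{k+1}=\{\xi\mid \exists\, d:\ A_1\xi+B_1d\in\mathcal U_k,\ C_1\xi+D_1d=0\}.
\]
Then $\mathcal U_k$ consists of the values $\xi(0)$ of smooth trajectories with $v^{(i)}(0)=0$ for $i<k$. The sequence decreases to $\mathcal U:=\mathcal U_n=\mathcal U_{n+1}$. This is the weakly unobservable subspace, that is, the set of values $\xi(0)$ of trajectories with $v=0$ \cite[Ch.~7]{TrenStooHaut01}. The last lemma of this section provides modulating functions for \eqref{ss}.

\begin{lemma}\label{lem:mod}
Let $\zeta:\R\to\R^{1\times n_1}$ be smooth with $\zeta(t)\,\mathcal U=\{0\}$ for all $t$. Then there are smooth row functions $S$ and $\varphi$, supported in the support of $\zeta$, such that along every trajectory
\[
\ddt(S\xi)=\zeta\xi-\varphi v\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
We prove the statement with $\mathcal U_k$ in place of $\mathcal U$ by induction on $k$. For $k=0$ we have $\zeta=0$. Let $\zeta(t)$ annihilate $\mathcal U_{k+1}$. By the definition of $\mathcal U_{k+1}$,
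\[
\begin{bmatrix}\zeta(t)&0\end{bmatrix}=S_1(t)\begin{bmatrix}A_1&B_1\end{bmatrix}+\varphi_1(t)\begin{bmatrix}C_1&D_1\end{bmatrix},\qquad S_1(t)\,\mathcal U_k=\{0\},
\]
where $S_1(t)$ and $\varphi_1(t)$ can be taken as fixed linear functions of $\zeta(t)$. Hence $\ddt(S_1\xi)=\dot S_1\xi+\zeta\xi-\varphi_1v$. The induction hypothesis, applied to $-\dot S_1$, gives $S_2,\varphi_2$ with $\ddt(S_2\xi)=-\dot S_1\xi-\varphi_2v$. Take $S=S_1+S_2$ and $\varphi=\varphi_1+\varphi_2$.
\end{proof}

\section{Minimal order and observer design}\label{sec:main}

For $j\ge0$ define the following matrices, each with $j+n+2$ block columns of width $n+l$:
\[
F_j=\begin{bmatrix}-\mathscr A&\mathscr E&&\\&\ddots&\ddots&\\&&-\mathscr A&\mathscr E\end{bmatrix},\qquad
\Gamma_j=\begin{bmatrix}F_j\\ [\,I_{j+1}\otimes\mathscr C\quad 0\,]\\ [\,I_{j}\otimes\mathscr K\quad 0\,]\end{bmatrix},\qquad
\Psi_j=\begin{bmatrix}F_j\\ [\,I_{j+1}\otimes\mathscr C\quad 0\,]\\ [\,I_{j+1}\otimes\mathscr K\quad 0\,]\end{bmatrix}.
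\]
Set
\begin{equation}\label{mu}
\delta_j=\rank\Psi_j-\rank\Gamma_j,\qquad \mu=\sum_{j\ge0}\delta_j .
\end{equation}
We will see that $\mu$ is finite if, and only if, $\delta_n=0$, and that then $\mu=\delta_0+\dots+\delta_{n-1}\le n$.

An exponential observer need not reproduce modes that die out by themselves. Let $\mathcal R$ be the reachable space of $(A_1,B_1)$, and let $\mathcal X_{\rm u}$ be the spectral subspace of $A_1$ for the closed right half-plane. Denote by $\Sigma_+$ the restriction of \eqref{ss} to the invariant subspace $\mathcal X_+=\mathcal R+\mathcal X_{\rm u}$. Equivalently, $\Sigma_+$ is the descriptor system \eqref{sys} with the additional equation $0=YEx$, where $\ker Y=\mathscr EV_1\mathcal X_+$. We write $\delta_j^+$ and $\mu_+$ for the numbers \eqref{mu} of $\Sigma_+$. If $(A_1,B_1)$ has no uncontrollable eigenvalue with negative real part, then $\mu_+=\mu$.

\begin{theorem}\label{thm:main}
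For any system \eqref{sys} the following hold.
\begin{enumerate}[(i)]
\item An exponential observer exists if, and only if, $\delta_n=0$ and \eqref{sys} is partially detectable. In this case
\[
\mu_+\le\qe\le\mu_++1,
\]
and for every $\tau>0$ there is a linear exponential observer of order at most $\mu_++1$ with smooth $\tau$-periodic coefficients.
\item A finite-time observer exists if, and only if, $\delta_n=0$ and \eqref{sys} is partially observable. In this case $\qf=0$ if $\mu=0$, and
\[
\qf=\mu+1\quad\text{if }\mu>0.
\]
The minimum is attained with any prescribed settling time $t_*>0$, independent of $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has six steps. The signals of a trajectory $\gamma$ are denoted by $\xi_\gamma,v_\gamma,z_\gamma$. Steps 1--3 apply to $\Sigma_+$ as well as to \eqref{sys}.

\textbf{Step 1:} We interpret the numbers $\delta_j$. Let
\begin{equation}\label{Z}
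\mathcal Z_j=\big\{z_\gamma^{(j)}(0)\ \big|\ \gamma\text{ smooth},\ v_\gamma^{(i)}(0)=0\text{ for }i\le j,\ z_\gamma^{(i)}(0)=0\text{ for }i<j\big\}.
\end{equation}
A tuple $(\chi_0,\dots,\chi_j)$ extends to a vector in $\ker F_j$ if, and only if, $\mathscr E\chi_{i+1}=\mathscr A\chi_i$ for $i<j$ and $\chi_j\in\mathcal V_{n+1}=\mathcal V$. By Lemma~\ref{lem:ss}, this means $\chi_i=V_1\xi_i+V_2d_i$ for $i\le j$, with $\xi_{i+1}=A_1\xi_i+B_1d_i$ for $i<j$. These tuples are exactly the derivatives at $0$ of $\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ along smooth trajectories. So $\mathcal Z_j$ is the image of $\ker\Gamma_j$ under the map that returns $\mathscr K\chi_j$, and therefore $\dim\mathcal Z_j=\delta_j$.

The derivative of a smooth trajectory is a trajectory. Hence $\mathcal Z_{j+1}\subseteq\mathcal Z_j$. Let $\mathcal Z_j^+\subseteq\mathcal Z_j$ be the spaces \eqref{Z} of $\Sigma_+$, and let $\mathsf p$ be the characteristic polynomial of $A_1$. For smooth $\gamma$, the state of the trajectory $\mathsf p(\ddt)\gamma$ lies in $\mathcal R$, by the Cayley--Hamilton theorem. Since $\mathsf p$ is monic of degree $n_1$, this gives $\mathcal Z_{j+n_1}\subseteq\mathcal Z_j^+$. Consequently $\mu_+\le\mu$, and $\mu_+$ is finite if, and only if, $\mu$ is finite.

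\textbf{Step 2:} We select the trajectories that an observer has to tell apart. Call a finite-dimensional space $\mathcal T$ of smooth trajectories a \emph{test space} if, for each nonzero $\gamma\in\mathcal T$, there is $j$ with
\begin{equation}\label{test}
z_\gamma^{(j)}(0)\ne0\qquad\text{and}\qquad v_\gamma^{(i)}(0)=0\ \text{ for all }i\le j.
\end{equation}
Test spaces of every finite dimension $k\le\mu$ exist. Indeed, choose a space $\mathcal T_j$ of trajectories that satisfy the constraints in \eqref{Z} and that $\gamma\mapsto z_\gamma^{(j)}(0)$ maps bijectively onto $\mathcal Z_j$. A finite sum $\gamma=\sum\gamma_j$ with $\gamma_j\in\mathcal T_j$, not all zero, satisfies \eqref{test} for the least $j$ with $\gamma_j\neq0$. So the sum of the $\mathcal T_j$ is direct, and each of its finite-dimensional subspaces is a test space.

Fix a Euclidean norm on a test space $\mathcal T$ and write $m_\gamma(t)=\max_{[0,t]}\|v_\gamma\|$. For every $\Lambda>0$ there are $c>0$ and $\tau_0\in(0,1)$ such that
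\begin{equation}\label{gap}
\max_{t\in[\tau_0,1]}\big(\|z_\gamma(t)\|-\Lambda m_\gamma(t)\big)\ge c\|\gamma\|\qquad\text{for all }\gamma\in\mathcal T.
\end{equation}
To see this, let $\|\gamma\|=1$. By \eqref{test}, the expression in brackets is positive at some $t\in(0,1)$. At this $t$ it has a positive lower bound on a neighborhood of $\gamma$. Finitely many such neighborhoods cover the unit sphere, and \eqref{gap} follows by homogeneity.

\textbf{Step 3:} Suppose that $\mu<\infty$, and let $\nu$ be the least $j$ with $\delta_j=0$. We construct $N\in\R^{\mu\times\mu}$ and $H,R,M,T$ such that $\omega=T\xi$ satisfies
\begin{equation}\label{track}
\dot\omega=N\omega+Hv,\qquad z=R\omega+Mv
\end{equation}
along every trajectory, and such that
\begin{equation}\label{obsv}
RN^i\omega_0=0\ \text{ for all }i<\nu\quad\Longrightarrow\quad\omega_0=0.
\end{equation}
The matrix $N$ need not be stable.

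Choose a basis $\ell_1,\dots,\ell_r$ of $\R^{1\times r}$ that contains a basis of the annihilator of each of the nested spaces $\mathcal Z_j$. Let $\nu_i\le\nu$ be the least $j$ with $\ell_i\mathcal Z_j=\{0\}$. Exactly $\delta_j$ of the $\nu_i$ exceed $j$, so $\sum_i\nu_i=\mu$. By \eqref{Z}, the functional $\gamma\mapsto\ell_iz_\gamma^{(\nu_i)}(0)$ vanishes whenever $v_\gamma^{(k)}(0)=0$ for $k\le\nu_i$ and $z_\gamma^{(k)}(0)=0$ for $k<\nu_i$. It is therefore a linear combination of these quantities. By shift invariance, there are rows $a_{ik},b_{ik}$ with
\begin{equation}\label{rel}
\ell_iz^{(\nu_i)}=\sum_{k<\nu_i}a_{ik}z^{(k)}+\sum_{k\le\nu_i}b_{ik}v^{(k)}
\end{equation}
along all smooth trajectories. Define
\[
\omega_{i,1}=\ell_iz-b_{i\nu_i}v,\qquad \omega_{i,k+1}=\dot\omega_{i,k}-a_{i,\nu_i-k}z-b_{i,\nu_i-k}v,\quad 1\le k\le\nu_i .
\]
Then \eqref{rel} says that $\omega_{i,\nu_i+1}=0$. Collect the $\omega_{i,k}$ with $1\le k\le\nu_i$ in a vector $\omega\in\R^\mu$. Since the $\ell_i$ form a basis, the equations for $\omega_{i,1}$ give $z=R\omega+Mv$. The other equations then give $\dot\omega=N\omega+Hv$. The pair $(N,R)$ arises by output injection from integrator chains of lengths $\nu_i\le\nu$ whose first components are observed. This proves \eqref{obsv}.

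By construction, $\omega=T\xi+\sum_{k=0}^{k_0}T_kd^{(k)}$ for some constant matrices. The values $\xi(0),d(0),\dot d(0),\dots$ can be chosen independently up to any order. Comparing the coefficients of $d^{(k_0+1)}$ in $\dot\omega=N\omega+Hv$ gives $T_{k_0}=0$, and by repetition all $T_k$ vanish. The remaining coefficients yield
\[
TA_1=NT+HC_1,\qquad TB_1=HD_1,\qquad K_1=RT+MC_1,\qquad J_1=MD_1 .
\]
Hence \eqref{track} also holds for nonsmooth trajectories.

We note two consequences. First, let $\gamma$ belong to a test space of dimension $\mu$. If $T\xi_\gamma(0)=0$, then \eqref{track} gives $\|z_\gamma(t)\|\le\Lambda m_\gamma(t)$ on $[0,1]$ for some $\Lambda$, and so $\gamma=0$ by \eqref{gap}. Thus $\mu\le\rank T\le n$. As the $\delta_j$ do not increase, $\mu<\infty$ is equivalent to $\delta_n=0$.

Second, let $\Omega=T\mathcal U$. The trajectories with $v=0$ have $\omega(t)=e^{Nt}\omega(0)\in\Omega$ and $z(t)=Re^{Nt}\omega(0)$, and every $\omega(0)\in\Omega$ occurs. So $\Omega$ is $N$-invariant, and \eqref{obsv} shows that
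\begin{equation}\label{Omega}
\text{partial detectability}\iff N|_\Omega\text{ is stable},\qquad\quad
\text{partial observability}\iff\Omega=\{0\}.
\end{equation}

\textbf{Step 4:} We design the observers. Let $\delta_n=0$ and let \eqref{sys} be partially detectable. If $\Omega=\R^\mu$, which includes the static case $\mu=0$, then a copy of \eqref{track} is an exponential observer of order $\mu$. Otherwise let $\pi_1,\dots,\pi_k$ be an orthonormal basis of $\Omega^\perp$. We add one scalar state $\sigma$ to a copy of \eqref{track}. For each $i$ in turn, $\sigma$ is erased, then integrates the error in the direction $\pi_i$, and is then subtracted from the estimate.

Choose smooth functions $\beta_1,\dots,\beta_{3k}\ge0$ with integral $1$, supported in disjoint compact subintervals of $(0,\tau)$ that follow each other in this order. On $[0,\tau]$ set
\[
a(t)=\sum_{i=1}^k\beta_{3i-2}(t),\qquad
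\psi(t)=\sum_{i=1}^k\beta_{3i-1}(t)\,\pi_i^\top e^{-Nt},\qquad
b(t)=\sum_{i=1}^k\beta_{3i}(t)\,e^{Nt}\pi_i .
\]
Since $\Omega$ is $N$-invariant, $\psi(t)T$ annihilates $\mathcal U$. Lemma~\ref{lem:mod} gives $S$ and $\varphi$, supported in the support of $\psi$, with $\ddt(S\xi)=\psi\omega-\varphi v$. Extend $a,\psi,b,S,\varphi$ with period $\tau$. The observer has the state $w=(\hat\omega,\sigma)\in\R^{\mu+1}$ and reads
\begin{subequations}\label{design}
\begin{eqnarray}
\dot{\hat\omega} &=& N\hat\omega+Hv-b(t)\sigma,\\
\dot\sigma &=& \psi(t)\hat\omega-\varphi(t)v-a(t)g(\sigma),\\
\hat z &=& R\hat\omega+Mv .
\end{eqnarray}
\end{subequations}
It is admissible for every continuous increasing $g$ with $g(0)=0$. Put $e_\omega=\hat\omega-T\xi$ and $e_\sigma=\sigma-S\xi$. As $S$ vanishes on the supports of $a$ and $b$, we obtain
\begin{equation}\label{err}
\dot e_\omega=Ne_\omega-b(t)e_\sigma,\qquad \dot e_\sigma=\psi(t)e_\omega-a(t)g(e_\sigma),\qquad \hat z-z=Re_\omega .
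\end{equation}

First take $g(\sigma)=\kappa\sigma$ with $\kappa>0$, and let $\varepsilon=e^{-\kappa}$. On $[0,\tau]$ use the variable $\tilde e=e^{-Nt}e_\omega$. The three phases belonging to $\pi_i$ act as
\[
e_\sigma\mapsto\varepsilon e_\sigma,\qquad\text{then}\quad e_\sigma\mapsto e_\sigma+\pi_i^\top\tilde e,\qquad\text{then}\quad \tilde e\mapsto\tilde e-\pi_ie_\sigma .
\]
Therefore the monodromy matrix of \eqref{err} is a polynomial in $\varepsilon$, and its value at $\varepsilon=0$ is
\begin{equation}\label{mono}
\begin{bmatrix}e^{N\tau}\Pi&0\\ \pi_k^\top&0\end{bmatrix},
\end{equation}
where $\Pi$ is the orthogonal projector onto $\Omega$. The nonzero eigenvalues of \eqref{mono} are those of $e^{N\tau}|_\Omega$. They lie in the open unit disc by \eqref{Omega}. Hence, for large $\kappa$, the periodic system \eqref{err} is uniformly exponentially stable. Since $S$ is bounded and $\|\xi\|=\|Ex\|$, system \eqref{design} is an exponential observer.

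To obtain the order $\mu_++1$, apply this construction to $\Sigma_+$, which inherits partial detectability. Given a trajectory of \eqref{sys}, split $\xi(t_0)=\xi_{\rm u}+\xi_{\rm s}$, where $\xi_{\rm u}\in\mathcal X_{\rm u}$ and $\xi_{\rm s}$ lies in the stable spectral subspace of $A_1$. The trajectory is the sum of a trajectory of $\Sigma_+$, with initial state $\xi_{\rm u}$ and the same $d$, and the free motion $e^{A_1(t-t_0)}\xi_{\rm s}$. The observer is linear, has bounded coefficients, and is uniformly exponentially stable. So the free motion adds an error that is bounded by $\|\xi_{\rm s}\|$ times a decaying exponential in $t-t_0$. This proves sufficiency and the upper bound in (i).

Now let \eqref{sys} be partially observable and $\mu>0$. Apply the construction to \eqref{sys} itself, with
\begin{equation}\label{g}
g(\sigma)=2\big(\sigma^{1/3}+\sigma^3\big).
\end{equation}
Since $\int_0^\infty d\sigma/g(\sigma)\le\frac12(\frac32+\frac12)=1$, each erasing phase takes every $e_\sigma$ to $0$. So \eqref{mono} is the exact transition over a period, and $\Pi=0$. Thus $e_\omega=0$ at the end of the first complete period. It stays zero, because $e_\sigma$ is erased before $b$ becomes active again. Hence $\hat z=z$ from time $t_0+2\tau$ on. If $\mu=0$, then $\hat z=Mv$ is exact. This proves sufficiency and the upper bound in (ii).

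\textbf{Step 5:} We prove $\qe\ge\mu_+$, $\qf\ge\mu$, and the necessity of the existence conditions. Fix an admissible system of order $q$ with the constant $\Lambda$ of \eqref{lip}. Fix also a test space $\mathcal T$ of dimension $k\ge1$, with the constants $c,\tau_0$ of \eqref{gap}.

Say that $w\in\R^q$ is \emph{$\varepsilon$-matched} to $\gamma\in\mathcal T$ at time $s$ if the solution of \eqref{obs} that starts from $w$ at time $s$ and is driven by $v_\gamma(\cdot-s)$ satisfies
\[
\|\hat z(s+t)-z_\gamma(t)\|\le\varepsilon\|\gamma\|\quad\text{for a.e. }t\in[0,1].
\]
Let $w$ be $\varepsilon$-matched to $\gamma$, and let $w'$ be $\varepsilon'$-matched to $\gamma'$, both at time $s$. By \eqref{lip} and continuity in $t$,
\[
\|z_{\gamma-\gamma'}(t)\|-\Lambda m_{\gamma-\gamma'}(t)\le\Lambda\|w-w'\|+\varepsilon\|\gamma\|+\varepsilon'\|\gamma'\|,\qquad t\in[0,1].
\]
Hence \eqref{gap} gives
\begin{equation}\label{sep}
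c\|\gamma-\gamma'\|\le\Lambda\|w-w'\|+\varepsilon\|\gamma\|+\varepsilon'\|\gamma'\| .
\end{equation}
By \eqref{lip} again, the output $\hat z_0$ of the solution that starts from $w$ at time $s$ and is driven by $v=0$ satisfies
\begin{equation}\label{zero}
\|\hat z_0(s+t)-z_\gamma(t)\|\le\Lambda m_\gamma(t)+\varepsilon\|\gamma\|\quad\text{for a.e. }t\in[0,1].
\end{equation}

\emph{Claim.} Let $0\le\varepsilon\le c/2$ and $\mathbb D=\{\gamma\in\mathcal T\mid\|\gamma\|\le\rho\}$. Let $W:\mathbb D\to\R^q$ be continuous with $W(0)=0$, and let $W(\gamma)$ be $\varepsilon$-matched to $\gamma$ at time $s$ for all $\gamma\in\mathbb D$. Then $q\ge k$. If $q=k$, then $W(\mathbb D)$ contains every $w$ with $\|w\|<c\rho/(2\Lambda)$.

Indeed, consider $W_\theta(\gamma)=W(\gamma)-W(-\theta\gamma)$ for $\theta\in[0,1]$. By \eqref{sep}, $\|W_\theta(\gamma)\|\ge c\rho/(2\Lambda)$ on $\partial\mathbb D$. The map $W_1$ is odd, so Lemma~\ref{lem:borsuk} gives $q\ge k$. If $q=k$, then by homotopy invariance $W_0=W$ has odd degree with respect to every $w$ with $\|w\|<c\rho/(2\Lambda)$. Such $w$ are therefore attained, and the claim is proved.

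Suppose that \eqref{obs} is a finite-time observer, and let $t_*=t_*(1)$. Choose $\rho>0$ such that $\|\xi_\gamma(-t_*)\|\le1$ on $\mathbb D$. For $s\in\R$, start the observer at time $s-t_*$ from $0$, drive it by $v_\gamma(\cdot-s)$, and let $W_s(\gamma)$ be its state at time $s$. The map $W_s$ is continuous by \eqref{gron}, and $W_s(0)=0$. Moreover, $W_s(\gamma)$ is $0$-matched to $\gamma$. The claim applies for each finite $k\le\mu$, so $q\ge\mu$.

Suppose instead that \eqref{obs} is an exponential observer, and let $\mathcal T$ be a test space of $\Sigma_+$. We modify the past of $\gamma\in\mathcal T$. Write $\xi_\gamma(0)=\xi_{\rm r}+\xi_{\rm u}$ with $\xi_{\rm r}\in\mathcal R$ and $\xi_{\rm u}\in\mathcal X_{\rm u}$. Let $d=0$ on $(-\infty,-1)$, and let $d$ on $[-1,0)$ be a continuous control that steers $0$ to $\xi_{\rm r}$. All these choices can be made linear in $\gamma$. We obtain a trajectory $\bar\gamma$ that agrees with $\gamma$ on $[0,\infty)$ and has $\xi_{\bar\gamma}(t)=e^{A_1t}\xi_{\rm u}$ for $t\le-1$. By the definition of $\mathcal X_{\rm u}$, there is $c_1$ with $\|\xi_{\bar\gamma}(-t)\|\le c_1t^n\|\gamma\|$ for $t\ge1$. Given $\varepsilon\in(0,c/2]$, choose $t_*\ge1$ with $c_0c_1t_*^ne^{-\alpha t_*}\le\varepsilon$. Define $W_s^\varepsilon(\gamma)$ in the same way as $W_s(\gamma)$, with $\bar\gamma$ in place of $\gamma$. Then $W_s^\varepsilon(\gamma)$ is $\varepsilon$-matched to $\gamma$ for all $\gamma\in\mathcal T$, and the claim applies with every $\rho$. Hence $q\ge\mu_+$.

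In both cases $\mu<\infty$ by Step 1, and so $\delta_n=0$. Finally, take a trajectory with $v=0$ and let $w(0)=0$. Then $\hat z=0$. For an exponential observer it follows that $z(t)\to0$. For a finite-time observer, $z(t)=Re^{Nt}\omega(0)$ vanishes for large $t$, and hence identically.

\textbf{Step 6:} It remains to exclude a finite-time observer of order $q=\mu\ge1$. Suppose that one exists, and take $k=\mu$ and $t_*,\rho,W_s$ as in Step 5. Choose $w_0\ne0$ with $\|w_0\|\le1$ and $e^{Lt_*}\|w_0\|<c\rho/(2\Lambda)$. Let $w$ be the solution with $v=0$ and $w(0)=w_0$, and let $\hat z_0$ be its output. The finite-time property for the zero trajectory gives $\hat z_0=0$ a.e.\ on $[t_*,\infty)$.

Let $s\in[0,t_*]$ be such that $\hat z_0=0$ a.e.\ on $[s+\tau_0,\infty)$. By \eqref{gron} and the claim, $w(s)=W_s(\gamma)$ for some $\gamma\in\mathbb D$. Then \eqref{zero} with $\varepsilon=0$ gives $\|z_\gamma(t)\|\le\Lambda m_\gamma(t)$ on $[\tau_0,1]$. By \eqref{gap}, $\gamma=0$. Hence $w(s)=0$, and $\hat z_0=0$ on $[s,\infty)$. We can thus move backward from $t_*$ in steps of length $\tau_0$, the last step possibly shorter. After finitely many steps we obtain $w_0=0$, a contradiction.
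\end{proof}

We add some comments on the theorem and its assumptions.

\begin{remarks}\label{rem:jbt}
The condition $\rank\Psi=\rank\Gamma$ of \cite{JBT23} is $\delta_1=0$. Up to signs, it states that $Kx_1=0$ whenever $Ex_1=Ax_0$, $Cx_0=Cx_1=0$, $Kx_0=0$, and $(x_1,0)\in\mathcal V_n$. Here $\mathcal V_n$ may be replaced by $\mathcal V$, since $\mathcal V_n\ne\mathcal V$ forces $\mathscr E\mathcal V_n=\{0\}$ and thus $x_1=0$. Under this condition $\mu=\delta_0\le r$. So, at the price of one state, the spectral condition of \cite{JBT23} can be replaced by partial detectability, which is necessary for any exponential observer.

Definition~\ref{def:obs} does not include the matching property of \cite{JBT23}, that $\hat z(0)=z(0)$ implies $\hat z=z$. For $\delta_1=0$, however, the design \eqref{design}, \eqref{g} for \eqref{sys} has this property forward in time. Indeed, $R$ is injective by \eqref{obsv}, so $e_\omega(0)=0$, and $e_\sigma$ is erased before it acts on $e_\omega$.
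\end{remarks}

\begin{remarks}\label{rem:ss}
For $E=I_n$ and $\mathcal O_j(X)=[X^\top\ (XA)^\top\cdots(XA^{j-1})^\top]^\top$, formula \eqref{Z} gives
\[
\delta_j=\rank\begin{bmatrix}\mathcal O_{j+1}(C)\\ \mathcal O_{j+1}(K)\end{bmatrix}-\rank\begin{bmatrix}\mathcal O_{j+1}(C)\\ \mathcal O_{j}(K)\end{bmatrix}.
\]
For functionally observable systems, $\mu$ is then the number $q_0$ of \cite{Fern26a}. If also $K=I_n$, $(A,C)$ is observable, and $\rank C=p<n$, then $\mu=n-p$. Thus the minimal order of a finite-time state observer in the sense of Definition~\ref{def:obs} is $n-p+1$, which is Luenberger's order plus one.
\end{remarks}

\begin{remarks}
If $\delta_n=0$ and \eqref{sys} is partially observable, then \eqref{mono} is nilpotent. The linear version of \eqref{design}, of order $\mu+1$, therefore reaches any prescribed decay rate for large $\kappa$. Replacing the term $a(t)g(\sigma)$ by resets $\sigma\mapsto0$ gives a linear impulsive observer that is exact in finite time. The gain $\varphi$ contains derivatives of $\psi$, so it may be large and amplify measurement noise.
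\end{remarks}

\begin{remarks}
Convergence without any uniformity is not enough for the lower bound. For $\dot x_1=x_2$, $\dot x_2=0$, $y=x_1$, $z=x_2$ we have $\mu_+=1$. Yet the static estimate $\hat z(t)=y(t)/(1+|t|)$ tends to $z$. Also, Theorem~\ref{thm:main} makes no assertion about observers with delays, with unbounded measurement gains, or with a non-Lipschitz dependence on $y$.
\end{remarks}

\section{Necessity of the additional state}\label{sec:extra}

We now examine exponential observers of order exactly $\mu_+$. Their response to $v=0$ turns out to be strongly constrained by the plant.

Let such an observer be given, with $\mu_+\ge1$, and let $\mathcal T$ be a test space of $\Sigma_+$ of dimension $\mu_+$. Let $\hat z_0$ be the output of the solution with $v=0$ that starts from $w$ at time $s$. Call $\gamma\in\mathcal T$ a \emph{shadow} of $(s,w)$ if
\begin{equation}\label{shadow}
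\|\hat z_0(s+t)-z_\gamma(t)\|\le\Lambda m_\gamma(t)\quad\text{for a.e. }t\in[0,1].
\end{equation}

\begin{lemma}\label{lem:shadow}
Every pair $(s,w)$ has a shadow. For each $s$, the shadows of the pairs $(s,w)$, $w\in\R^{\mu_+}$, are dense in $\mathcal T$. If $w(\cdot)$ is a solution with $v=0$ on $[0,\infty)$ and $\gamma(s)$ is any shadow of $(s,w(s))$, then $\|\gamma(s)\|\le(c_0/c)e^{-\alpha s}\|w(0)\|$.
\end{lemma}

\begin{proof}
By the claim in Step 5, each map $W_s^\varepsilon$ is onto. So $w$ is $\varepsilon$-matched to some $\gamma_\varepsilon$, and $\|\gamma_\varepsilon\|\le2\Lambda\|w\|/c$ by \eqref{sep}. Along a sequence $\varepsilon\to0$, the $\gamma_\varepsilon$ converge to some $\gamma$, which is a shadow by \eqref{zero}. If $w=W_s^{\varepsilon'}(\gamma')$, then \eqref{sep} gives $c\|\gamma-\gamma'\|\le\varepsilon'\|\gamma'\|$ in the limit. As $\gamma'$ and $\varepsilon'\in(0,c/2]$ are arbitrary, the shadows are dense. Finally, \eqref{shadow} and \eqref{gap} give $c\|\gamma(s)\|\le\esssup_{[s,s+1]}\|\hat z_0\|$. Now apply Definition~\ref{def:obs}(a) to the zero trajectory.
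\end{proof}

Below, $c_2,c_3,\dots$ are positive constants that do not depend on $s$ or $\eta$. We use the following estimate. If $(N,R)$ satisfies \eqref{obsv}, then for all sufficiently small $\eta>0$ and all $\Delta$,
\begin{equation}\label{taylor}
c_2\eta^{\nu-1}\|\Delta\|\le\sum_{i<\nu}\eta^i\|RN^i\Delta\|\le c_3\max_{t\in[0,\eta]}\|Re^{Nt}\Delta\| .
\end{equation}
The first inequality follows from \eqref{obsv}. The second follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $\nu$. The remainder, of size $O(\eta^\nu)\|\Delta\|$, is absorbed by means of the first inequality.

\begin{theorem}\label{thm:rigid}
Let \eqref{sys} be partially detectable with $\delta_n=0$ and $\mu_+\ge1$. Let $N$, $T$, $\nu$, and $\mathcal U_k$ be those of $\Sigma_+$, and assume that
\begin{equation}\label{rigid}
\dim T\mathcal U_{\nu+1}=\mu_+ .
\end{equation}
If $N$ is stable, then $\qe=\mu_+$, and a time-invariant linear observer attains this order. Otherwise $\qe=\mu_++1$.
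\end{theorem}

\begin{proof}
If $N$ is stable, then a copy of \eqref{track} is an exponential observer, by the superposition argument in Step~4. Conversely, suppose that an exponential observer of order $\mu_+$ exists. We show that $N$ is stable.

By \eqref{rigid}, we can assign to each $\omega\in\R^{\mu_+}$, linearly, a smooth trajectory $\gamma$ of $\Sigma_+$ with $T\xi_\gamma(0)=\omega$ and $v_\gamma(t)=O(t^{\nu+1})$. By \eqref{track}, $z_\gamma(t)=Re^{Nt}\omega+O(t^{\nu+1})$. By \eqref{obsv}, these trajectories form a test space, which we identify with $\R^{\mu_+}$.

Take a solution with $v=0$, and let $\omega(s)$ be a shadow of $(s,w(s))$ for each $s\ge0$. By Lemma~\ref{lem:shadow}, $\omega(\cdot)$ is bounded and tends to $0$. Thus \eqref{shadow} gives
\[
\|\hat z_0(s+t)-Re^{Nt}\omega(s)\|\le c_4t^{\nu+1}\quad\text{for a.e. }t\in[0,1].
\]
Put $\Delta=\omega(s+\eta)-e^{N\eta}\omega(s)$. Comparing the estimates for $s$ and $s+\eta$ on the interval $[s+\eta,s+2\eta]$, we obtain $\|Re^{Nt}\Delta\|\le c_5\eta^{\nu+1}$ for $t\in[0,\eta]$. By \eqref{taylor}, $\|\Delta\|\le c_6\eta^2$. Summing over a partition of $[0,s]$ whose mesh tends to zero gives $\omega(s)=e^{Ns}\omega(0)$. Hence $e^{Ns}\omega(0)\to0$ for a dense set of vectors $\omega(0)$, and $N$ is stable.
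\end{proof}

Brockett's problem \cite{Broc99} asks when a linear system can be made asymptotically stable by a time-varying static output feedback. Consider a minimal single-input single-output system of order $k$ with transfer function $\mathsf c/\mathsf a$, where $\mathsf a$ is monic of degree $k$ and $\deg\mathsf c<k$. In controller form the problem concerns
\begin{equation}\label{brock}
\dot\omega=\big(A_{\mathsf a}+\kappa(t)\,\mathbf e_k\mathbf c^\top\big)\omega .
\end{equation}
Here $A_{\mathsf a}$ is the companion matrix of $\mathsf a$, with ones on the superdiagonal, and $\mathbf c\ne0$ is the coefficient vector of $\mathsf c$. Choose a monic polynomial $\mathsf b(\lambda)=\sum_{j\le k}\mathsf b_j\lambda^j$ of degree $k$ that is coprime to $\mathsf c$. The plant
\begin{equation}\label{plant}
\mathsf a(\ddt)z=u,\qquad \mathsf b(\ddt)y=\mathsf c(\ddt)z
\end{equation}
has the form \eqref{sys} with $E=I_{2k}$ and $x=(z,\dots,z^{(k-1)},y,\dots,y^{(k-1)})$.

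\begin{theorem}\label{thm:brockett}
System \eqref{plant} is partially observable and has $\mu_+=\mu=k$. It has a linear exponential observer of order $k$ if, and only if, there is a locally integrable $\kappa:[0,\infty)\to\R$ for which all solutions of \eqref{brock} tend to zero.
\end{theorem}

\begin{proof}
The plant is controllable because $\mathsf b$ and $\mathsf c$ are coprime, so $\mu_+=\mu$. It is partially observable because $\mathsf a$ and $\mathsf c$ are coprime. Consider the trajectories with $u=0$, $y^{(i)}(0)=0$ for $i<k$, and arbitrary $\omega=(z,\dots,z^{(k-1)})(0)$. They satisfy
\begin{equation}\label{yk}
z(t)=\mathbf e_1^\top e^{A_{\mathsf a}t}\omega,\qquad |y(t)|\le c_4t^k\big(|\mathbf c^\top\omega|+t\|\omega\|\big),\qquad t\in[0,1].
\end{equation}
They form a test space, which we identify with $\R^k$, and they show that $\delta_j=1$ for $j<k$. The first equation in \eqref{plant} gives $\delta_k=0$. Hence $\mu=k$.

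Suppose that a stabilizing $\kappa$ exists. Then the transition matrix of \eqref{brock} over some interval $[0,\tau]$ has norm less than $1$. This persists under a small $\mathscr L^1$-perturbation of $\kappa$ on $[0,\tau]$. So we may take $\kappa$ smooth and $\tau$-periodic, and \eqref{brock} is then uniformly exponentially stable. Write $N(t)=A_{\mathsf a}+\kappa(t)\mathbf e_k\mathbf c^\top$ and define
\[
G_{k-1}=-\kappa\mathbf e_k,\qquad G_{j-1}=NG_j-\dot G_j-\kappa\,\mathsf b_j\mathbf e_k,\qquad j=k-1,\dots,0 .
\]
Along a trajectory of \eqref{plant}, the vector $\omega(t)=(z,\dots,z^{(k-1)})(t)$ satisfies $\dot\omega=N\omega+\mathbf e_ku-\kappa\mathbf e_k\mathsf b(\ddt)y$. Therefore $\tilde\omega=\omega-\sum_{j=0}^{k-1}G_jy^{(j)}$ satisfies $\dot{\tilde\omega}=N\tilde\omega+\mathbf e_ku+G_{-1}y$. By induction, $G_j$ lies in the span of $\mathbf e_{j+1},\dots,\mathbf e_k$ for $j\ge0$. Hence $z=\mathbf e_1^\top(\tilde\omega+G_0y)$. A copy of these two equations is a linear exponential observer of order $k$.

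Conversely, let a linear exponential observer of order $k$ be given. By \eqref{shadow} and \eqref{yk}, a shadow $\omega$ of $(s,w)$ satisfies
\begin{equation}\label{sh2}
|\hat z_0(s+t)-\mathbf e_1^\top e^{A_{\mathsf a}t}\omega|\le c_5t^k\big(|\mathbf c^\top\omega|+t\|\omega\|\big)\quad\text{for a.e. }t\in[0,1].
\end{equation}
So the entries of $\omega$ are determined by the expansion of $\hat z_0$ at $s$ up to order $k-1$. Hence the shadow is unique and depends linearly on $w$. By the density in Lemma~\ref{lem:shadow}, this linear map is bijective. The shadows along the solutions with $v=0$ are therefore given by $\omega(s)=X(s)w(0)$, where $X(s)$ is invertible. By Lemma~\ref{lem:shadow}, $X$ is bounded and $X(s)\to0$.

Put $\Delta=\omega(s+\eta)-e^{A_{\mathsf a}\eta}\omega(s)$. Compare \eqref{sh2} for $s$ and $s+\eta$, and use \eqref{taylor} for the pair $(A_{\mathsf a},\mathbf e_1^\top)$ with $\nu=k$. This gives
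\[
|\mathbf e_i^\top\Delta|\le c_6\,\eta^{k-i+1}\big(|\mathbf c^\top\omega(s)|+|\mathbf c^\top\omega(s+\eta)|+\eta\|w(0)\|\big),\qquad i=1,\dots,k .
\]
Thus $X$ is Lipschitz continuous. At a point of differentiability, divide by $\eta$ and let $\eta\to0$. It follows that $\dot X(s)X(s)^{-1}-A_{\mathsf a}=\mathbf e_k\mathbf m(s)^\top$, where $|\mathbf m(s)^\top\omega|\le2c_6|\mathbf c^\top\omega|$ for all $\omega\in\R^k$. Hence $\mathbf m(s)=\kappa(s)\mathbf c$ with a bounded measurable $\kappa$. So $X$ is a fundamental matrix of \eqref{brock}, and it tends to zero.
\end{proof}

\section{Numerical illustration}\label{sec:examples}

\begin{example}\label{ex:gap}
For $n\ge3$ consider the controllable and observable system
\[
\dot x_1=x_1+x_2,\qquad \dot x_i=x_{i+1}\ \ (2\le i<n),\qquad \dot x_n=x_1+u,\qquad y=x_2,\qquad z=x_1 .
\]
Thus $\dot z=z+y$ and $y^{(n-1)}=z+u$. We have $\delta_0=1$ and $\delta_1=0$, so $\mu=\mu_+=\nu=1$, with $\omega=z$ and $N=1$. The trajectory with $x(0)=\mathbf e_1$ and $u=0$ has $v(t)=O(t^2)$, which verifies \eqref{rigid}. Theorems~\ref{thm:main} and~\ref{thm:rigid} give
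\[
\qe=\qf=2\quad\text{for every }n\ge3 .
\]

In contrast, time-invariant linear exponential observers need $n-1$ states, the order of Luenberger's reduced observer. Such an observer has proper stable transfer functions $g_u,g_y$, and it is exact when plant and observer start from rest. Hence
\[
g_y(\lambda)(\lambda-1)+g_u(\lambda)\big(\lambda^{n-1}(\lambda-1)-1\big)=1 .
\]
Setting $\lambda=1$ shows $g_u\ne0$. Letting $\lambda\to\infty$ shows $g_u(\lambda)=O(\lambda^{1-n})$. So $g_u$ has at least $n-1$ poles.

With $a=\beta_1$, $\psi=\beta_2e^{-t}$, and $b=\beta_3e^{t}$ on $[0,\tau]$, extended periodically, the linear observer \eqref{design} is
\begin{eqnarray*}
\dot{\hat z} &=& \hat z+y-b(t)\sigma,\\
\dot\sigma &=& \psi(t)(\hat z+u)+(-1)^n\psi^{(n-1)}(t)\,y-\kappa\,a(t)\sigma .
\end{eqnarray*}
The monodromy matrix of its error system is
\[
\begin{bmatrix}0&-e^{\tau-\kappa}\\ 1&e^{-\kappa}\end{bmatrix}.
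\]
Both eigenvalues have modulus $e^{(\tau-\kappa)/2}$. For $\tau=1$ and $\kappa=3$ the error decays like $e^{-t}$, whatever the value of $n$.
\end{example}

\begin{example}
Consider the rectangular system with $m=6$ and $n=7$ given by
\[
\dot x_1=x_2+x_7,\quad \dot x_2=u,\quad \dot x_3=x_7,\quad \dot x_4=x_5,\quad \dot x_5=x_6,\quad \dot x_6=x_1,\qquad y=\begin{bmatrix}x_3\\x_4\end{bmatrix},\quad z=x_1 .
\]
The variable $x_7$ is free and is not measured. Here $\ddot z=u+\ddot y_1$ and $y_2^{(3)}=z$ along smooth trajectories. The system is partially observable and $(A_1,B_1)$ is controllable. We find $\delta_0=\delta_1=1$ and $\delta_2=0$. In particular, the rank condition of \cite{JBT23} fails. We have $\mu=\mu_+=\nu=2$, and \eqref{track} holds with
\[
\omega=\begin{bmatrix}x_1-x_3\\ x_2\end{bmatrix},\qquad \dot\omega=\begin{bmatrix}0&1\\0&0\end{bmatrix}\omega+\begin{bmatrix}0\\1\end{bmatrix}u,\qquad z=\omega_1+y_1 .
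\]
The trajectories with $u=x_7=0$ and $x_3(0)=\dots=x_6(0)=0$ have $v(t)=O(t^3)$ and arbitrary $\omega(0)$. So \eqref{rigid} holds. Since $N$ is not stable, $\qe=\qf=3$.
\end{example}

\section{Conclusion}\label{sec:conc}

For general linear descriptor systems and the observer class of Definitions~\ref{def:adm} and~\ref{def:obs}, the minimal order is governed by one sequence of rank differences. These determine the minimal order of finite-time observers exactly and that of exponential observers up to one state. The upper bounds come from a single periodic design, in which one scalar state corrects an exact but possibly unstable model of the functional vector. The exact exponential order remains open when \eqref{rigid} fails. By Theorem~\ref{thm:brockett}, a complete answer for linear observers would also solve Brockett's problem for minimal single-input single-output systems. A further open question is how much sensitivity to noise must be accepted in exchange for the reduction in order.

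\begin{thebibliography}{99}

\bibitem{Luen66} D.~G. Luenberger, Observers for multivariable systems, IEEE Trans. Automat. Control 11 (1966) 190--197.

\bibitem{BergReis19} T.~Berger, T.~Reis, ODE observers for DAE systems, IMA J. Math. Control Inform. 36 (2019) 1375--1393.

\bibitem{Daro12} M.~Darouach, On the functional observers for linear descriptor systems, Systems Control Lett. 61 (2012) 427--434.

\bibitem{JBT23} J.~Jaiswal, T.~Berger, N.~K. Tomar, Existence conditions for functional ODE observer design of descriptor systems revisited, arXiv preprint, February 2023.

\bibitem{Daro00} M.~Darouach, Existence and design of functional observers for linear systems, IEEE Trans. Automat. Control 45 (2000) 940--943.

\bibitem{JBT24} J.~Jaiswal, T.~Berger, N.~K. Tomar, Partial causal detectability of linear descriptor systems and existence of functional ODE estimators, preprint, 2024.

\bibitem{DiLoEber25} M.~Di~Loreto, D.~\'Eb\'erard, On the existence of strong functional observer, arXiv:2502.03917, 2025.

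\bibitem{MoorLedw75} J.~B. Moore, G.~F. Ledwich, Minimal order observers for estimating linear functions of a state vector, IEEE Trans. Automat. Control 20 (1975) 623--632.

\bibitem{Schu80} J.~M. Schumacher, On the minimal stable observer problem, Internat. J. Control 32 (1980) 17--30.

\bibitem{RoteZamb16} F.~Rotella, I.~Zambettakis, A direct design procedure for linear state functional observers, Automatica 70 (2016) 211--216.

\bibitem{Forn75} G.~D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, SIAM J. Control 13 (1975) 493--520.

\bibitem{Fern26a} T.~Fernando, A minimum-order functional observer beyond the Darouach and Luenberger constructions, arXiv:2609.33615, 2026.

\bibitem{Fern26b} T.~Fernando, Complete characterization of minimum-order functional observers from Darouach to Luenberger, arXiv:2609.37992, 2026.

\bibitem{EngeKrei02} R.~Engel, G.~Kreisselmeier, A continuous-time observer which converges in finite time, IEEE Trans. Automat. Control 47 (2002) 1202--1204.

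\bibitem{LvLiDuan22} Y.~Lv, Z.~Li, Z.~Duan, Minimal-order appointed-time unknown input observers: Design and applications, arXiv:2210.02700, 2022.

\bibitem{PinChenPari19} G.~Pin, B.~Chen, T.~Parisini, Robust deadbeat continuous-time observer design based on modulation integrals, Automatica 107 (2019) 95--102.

\bibitem{Broc99} R.~W. Brockett, A stabilization problem, in: Open Problems in Mathematical Systems and Control Theory, Springer, London, 1999, pp. 75--78.

\bibitem{Shin57} M.~Shinbrot, On the analysis of linear and nonlinear systems, Trans. ASME 79 (1957) 547--552.

\bibitem{Poly12} A.~Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012) 2106--2110.

\bibitem{AndeMoor81} B.~D.~O. Anderson, J.~B. Moore, Time-varying feedback laws for decentralized control, IEEE Trans. Automat. Control 26 (1981) 1133--1139.

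\bibitem{Kaba87} P.~T. Kabamba, Control of linear systems using generalized sampled-data hold functions, IEEE Trans. Automat. Control 32 (1987) 772--783.

\bibitem{JBT23b} J.~Jaiswal, T.~Berger, N.~K. Tomar, Partial detectability and generalized functional observer design for linear descriptor systems, preprint, 2023.

\bibitem{Deim85} K.~Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

\bibitem{BergIlchTren12} T.~Berger, A.~Ilchmann, S.~Trenn, The quasi-Weierstra{\ss} form for regular matrix pencils, Linear Algebra Appl. 436 (2012) 4052--4069.

\bibitem{TrenStooHaut01} H.~L. Trentelman, A.~A. Stoorvogel, M.~Hautus, Control Theory for Linear Systems, Springer, London, 2001.

\end{thebibliography}

\end{document}
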